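\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\par\noindent\emph{Proof.} Given in Appendix~\ref{#1}.\par}

\title{Bellman Complexity of Log-Concave Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

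\begin{abstract}
We study Bayesian bandits with Gaussian noise and an arbitrary log-concave
prior on the rewards of $n$ arms. Their posteriors have a finite-dimensional
state and can be sampled efficiently. We show that choosing one batch of
observations is then tractable, while choosing two is not.

For a fixed allocation, the Bayes risk of estimating any function of the
rewards is within a factor of two of a functional that is convex in the
allocation. An algorithm using only posterior samples attains this factor
against the best allocation, up to any additive tolerance. This gives a
constant-factor approximation for one-batch best-arm identification.

For sequential play, the Bayes-optimal regret cannot be approximated within
$2^{(\log n)^{1-\epsilon}}$ unless SAT has randomized quasi-polynomial
algorithms. This holds with unit noise and prior variances at most one. For
identification it holds already with two batches, even if the budget is
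enlarged by the same factor. Unconditionally, each additional batch can save
a polynomial factor in identification, and polynomially many batches can be
needed to approach the optimal regret. Both lower bounds use a lift that turns
any function with Lipschitz gradient into a noisy coordinate of a log-concave
vector.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A Bayesian learner must compute its posterior and decide what to observe next.
For the first task, log-concavity is a broad sufficient condition: a
log-concave posterior can be sampled in polynomial time \citep{LV07}.
Log-concave priors include finite marginals of Gaussian processes, Laplace
priors, uniform laws on the reward vectors of an RKHS ball, and the
restrictions of these laws by monotonicity or Lipschitz constraints. The second
task is solved by a Bellman recursion. We ask whether log-concavity also makes
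that recursion tractable.

The question comes from \citet{Xu26}, who seeks a sequential version of the
matching information bounds known for fixed experiments. That work separates
the state needed by the recursion from an index $\chi$ specifying what is to be
learned, and it interprets several bandit algorithms as tractable relaxations
of a Bellman program. Its sandwich theorem is conditional. It leaves open how
much a tractable relaxation must lose, and whether a state-dependent
continuation value is needed. We answer these questions for its reference Bayes
recursion, in a class where neither the size of the state nor posterior
inference is an obstacle.

Existing approximation guarantees use other structure, such as independent
arms \citep{Git79,GM13} or adaptive submodularity \citep{GK11}. Analyses of
information-directed sampling and one-step lookahead bound regret by
information quantities, which may far exceed the optimal regret for the given
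prior \citep{RV18,Tak26}. \citet{QNZ25} compare Thompson sampling with a
Bellman equation for squared regret. Hardness is known for general discrete
models \citep{GK11} and for selecting exact linear measurements \citep{FKT15}.
Neither source of hardness is directly available under a log-concave prior with
bounded signal-to-noise ratio.

Even the problem with one batch has been understood only in special cases. With
a Gaussian prior and a linear index, the Bayes risk is convex in the allocation
\citep{CV95}. In general it is not, and the value of information can be
nonconcave even for independent Gaussian arms \citep{FP10}. Standard
allocations for selecting the best arm therefore rest on asymptotic
approximations \citep{CLYC00,GJ04}. The optimal-bias form of the Bayesian
Cram\'er--Rao bound is known to be tight in the limits of high and low noise
\citep{YW71,BE09}. We show that under log-concavity it is always tight within a
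factor of two, and we turn this into an algorithm.

Adaptivity behaves differently here than in minimax theory. For finite-armed
bandits and standard kernels, $O(\log\log T)$ batches attain the minimax regret
up to logarithms \citep{GHRZ19,LS22}. \citet{MXJ26} give a polynomial gap
between fixed and adaptive designs for minimax identification in linear
bandits. For log-concave priors we obtain a polynomial gap between every two
consecutive numbers of batches.

\subsection{Main contributions}
\begin{enumerate}[leftmargin=2em]
\item An information-risk sandwich for fixed allocations, with constant two, for
every log-concave prior, index, dimension and sample size
(Theorem~\ref{thm:sandwich}).
\item An algorithm that attains this constant with polynomially many posterior
samples (Theorem~\ref{thm:algorithm}). To our knowledge, this is the first
constant-factor guarantee for Bayesian design with a general nonlinear index,
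even for Gaussian priors.
\item Hardness of approximating or attaining the Bellman value within
$2^{(\log n)^{1-\epsilon}}$. For identification, hardness begins at two batches
(Theorem~\ref{thm:hard}).
\item An unconditional hierarchy in the number of batches, extending to
polynomial depth (Theorem~\ref{thm:depth}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:static} treats
fixed allocations. Section~\ref{sec:lower} develops two lower-bound tools, which
Section~\ref{sec:applications} applies to the Bellman recursion. The longer
proofs are in the appendices.

\section{Sequential decision making with log-concave priors}\label{sec:model}

\subsection{Sequential model and Bellman state}

The reward vector $f\in\R^n$ has a known log-concave prior $\mu$. The prior may
be supported on an affine subspace, so finite-armed linear bandits are included.
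Pulling arm $x$ reveals $f_x$ plus independent $N(0,1)$ noise. Let $A^\star(f)$
be the best arm, with a fixed tie-breaking rule. The regret of the pulls
$X_1,\ldots,X_T$ and the Bayes-optimal regret are
\[
 \Reg_T=\sum_{t=1}^T(f_{A^\star}-f_{X_t}),\qquad
 V_T=\inf_{\text{policies}}\E\Reg_T .
\]
The counts and observation sums of the arms determine the posterior. These $2n$
numbers form a Bellman-sufficient state $s$ in the sense of \citet{Xu26}, and
$V_T$ is the value at the empty state of the recursion
\begin{equation}\label{eq:bellman}
 V_0(s)=0,\qquad
 V_h(s)=\min_x\E\bigl[f_{A^\star}-f_x+V_{h-1}(s^+)\mid s,x\bigr].
\end{equation}

A policy uses $r$ \emph{batches} if it makes its pulls in at most $r$ successive
lists. Each list, including its length, may depend on the observations from
earlier lists and on a random seed. In \emph{identification}, the policy finally
names an arm, and its error is the probability that this arm is not $A^\star$.

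\subsection{Information index and fixed allocations}

An \emph{index} is a measurable map $\chi:\R^n\to\R^k$ with Euclidean norm
$|\chi|\le1$. Write $\|G\|^2=\E|G(f)|^2$. Variances and covariances of
$\R^k$-valued variables are summed over components. For an allocation
$N\in(0,\infty)^n$, let
\[
 O^N_x=f_x+\xi_x/\sqrt{N_x},\qquad \xi\sim N(0,I_n).
\]
For integer $N_x$ this is the mean of $N_x$ pulls. The indexed Bayes risk and its
optimum at budget $T$ are
\[
 R_\chi(N)=\E\Var\bigl(\chi(f)\mid O^N\bigr),\qquad
 R^\star_\chi(T)=\inf\Bigl\{R_\chi(N):\sum_xN_x=T\Bigr\}.
\]
We use $R_G$ in the same way for any square-integrable $G$. The risk is
nonincreasing in each $N_x$, and $G\mapsto\sqrt{R_G(N)}$ is a seminorm bounded
by $\|G\|$.

\paragraph{Facts about log-concave laws.}
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Products and affine images of log-concave laws are log-concave
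\citep{Pre73}.
\item The posterior given $O^N=o$ is proportional to
$\exp\{-\frac12\sum_xN_x(f_x-o_x)^2\}\mu(df)$. By the inequality of
\citet{BL76}, applied on the affine hull of its support, every $C^1$ function $G$
satisfies
\[
 \Var(G\mid O^N)\le\sum_x\E\bigl[|\partial_xG|^2\mid O^N\bigr]/N_x .
\]
\item A real log-concave variable $W$ with standard deviation $\sigma>0$ has a
unimodal density bounded by $1/\sigma$, and
$\Pp(|W-\E W|>u\sigma)\le2e^{1-u}$ \citep[Section~5]{LV07}.
\end{enumerate}

\section{The information-risk sandwich for fixed allocations}\label{sec:static}

\subsection{A convex functional that determines the risk}

Define
\[
 K_\chi(N)=\inf_{G\in C^1(\R^n;\R^k)}
 \Bigl\{\|\chi-G\|^2+\sum_x\frac{\|\partial_xG\|^2}{N_x}\Bigr\}.
\]
This replaces the index by a smooth one, and charges each arm for the
sensitivity of the smooth index to that arm.

\begin{theorem}[Indexed sandwich]\label{thm:sandwich}
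For every log-concave prior and every index, $K_\chi$ is convex and
\[
 K_\chi(N)\le R_\chi(N)\le2K_\chi(N)\qquad\text{for all }N\in(0,\infty)^n .
\]
Consequently $\mathsf K_\chi(T)\le R^\star_\chi(T)\le2\mathsf K_\chi(T)$, where
\[
 \mathsf K_\chi(T)=\inf_G\Bigl\{\|\chi-G\|^2
 +\frac1T\Bigl(\sum_x\|\partial_xG\|\Bigr)^2\Bigr\}.
\]
\end{theorem}
\pf{app:sandwich}

\begin{remark}
Both $\sqrt{R_\chi}$ and $\sqrt{K_\chi}$ are $1$-Lipschitz in $\chi\in L^2(\mu)$,
so the theorem extends to square-integrable indices. Some constant greater than
one is needed. For one standard Gaussian arm and the normalized Hermite
polynomial of degree $j$, we have $K_\chi(j)=1/2$ and
$R_\chi(j)=1-(j/(j+1))^j\to1-1/e$.
\end{remark}

The next lemma says that a fixed design has no threshold. Dividing its budget by
$s$ multiplies its risk by at most $s$.

\begin{lemma}[Budget scaling]\label{lem:scaling}
For every bounded $G$ and $s\ge1$, $R_G(N)\le sR_G(sN)$.
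\end{lemma}
\pf{app:scaling}

In particular, $R^\star_\chi(T)$ also lower bounds the risk of allocations with
zero entries: add a small amount to every entry and rescale.

\subsection{Optimizing the allocation by posterior sampling}

The definition of $K_\chi$ involves an infinite-dimensional minimization, so
convexity does not by itself give an algorithm. We construct a substitute for its
gradient.

Fix $N$ and $s\ge1$. Let $P$ be the Markov kernel that, from $f$, simulates
$O^{sN}$ and draws a new reward vector from the posterior given $O^{sN}$. Let
$\tau$ be geometric on $\{0,1,\ldots\}$ with mean $s$, and put
\begin{equation}\label{eq:weights}
 G_0=\E_\tau P^\tau\chi,\qquad
 h_x=s\Cov(f_x,G_0(f)\mid O^{sN})\in\R^k,\qquad
 g_x(N)=\E|h_x|^2 .
\end{equation}

\begin{lemma}[Supporting inequality]\label{lem:support}
If $N$ and $N'$ have all entries in $[\eta,T]$ with $\eta>0$, then
\[
 R_\chi(N')\ge\frac12R_\chi(N)-\langle g(N),N'-N\rangle-\frac{2T}{\eta\sqrt s}.
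\]
\end{lemma}
\pf{app:support}

\paragraph{Algorithm.}
Given $\varepsilon\in(0,1)$, set $\eta=\varepsilon T/(8n)$,
$s=(128n/\varepsilon^2)^2$, and
$\mathcal D=\{N:N_x\ge\eta,\ \sum_xN_x=T\}$. Start anywhere in $\mathcal D$ and
repeat the following steps, none of which uses a real pull.
\begin{enumerate}[leftmargin=2em]
\item Simulate $O^{sN}$ under the prior. Draw $f^1,\ldots,f^4$ independently from
the resulting posterior.
\item Run $P$ from $f^1$ and from $f^3$ for independent geometric times with mean
$s$. Call the endpoints $\tilde f^1$ and $\tilde f^3$.
\item Form
$\hat g_x=s^2(f^1_x-f^2_x)(f^3_x-f^4_x)\langle\chi(\tilde f^1),\chi(\tilde f^3)\rangle$.
Replace $N$ by the Euclidean projection of $N+\alpha\hat g$ onto $\mathcal D$.
\end{enumerate}
Return a uniformly chosen iterate $\hat N$. The step size $\alpha$ and the number
of iterations are set in the proof.

\begin{theorem}[Factor-two allocation]\label{thm:algorithm}
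For every log-concave prior, index and budget $T$, the algorithm satisfies
\[
 \E R_\chi(\hat N)\le2R^\star_\chi(T)+\varepsilon .
\]
Its expected numbers of prior and posterior draws and of evaluations of $\chi$
are polynomial in $n/\varepsilon$, uniformly in $\mu$, $\chi$ and $T$.
\end{theorem}
\pf{app:algorithm}

Draws with inverse-polynomial error in total variation suffice, since
$R_\chi\le1$. The algorithm therefore runs in polynomial time whenever
log-concave sampling and evaluation of $\chi$ do.

\begin{corollary}[One-batch identification]\label{cor:bai}
Let $T\ge2n$ be an integer, and let $e^\star$ be the least identification error
of a one-batch policy with $T$ pulls. The algorithm yields such a policy with
error at most $8e^\star+2\varepsilon$.
\end{corollary}
\begin{proof}
Let $\chi$ be the indicator vector of $A^\star$, with posterior mean $q$. Its
posterior variance is $1-|q|^2$, which lies between $1-\max_xq_x$ and
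$2(1-\max_xq_x)$. Thus $R^\star_\chi(T)\le2e^\star$, and the error of an
allocation is at most its risk. Pull arm $x$ exactly $\lceil\hat N_x/2\rceil$
times. This uses at most $T$ pulls, and by Lemma~\ref{lem:scaling} its risk is at
most $2R_\chi(\hat N)$.
\end{proof}

\section{Lower bounds: log-concave lifts and probing problems}\label{sec:lower}

\subsection{The log-concave lift}

Rewards are coordinates of a log-concave vector, which might seem to exclude
strongly nonlinear relations among them. The following observation supplies such
relations. A standard Laplace variable has density $e^{-|z|}/2$ and variance two.

\begin{lemma}[Lift]\label{lem:lift}
Let $y$ be a standard Gaussian vector and $Z$ an independent standard Laplace
variable. If $F$ has a $\beta$-Lipschitz gradient, with $\beta>0$, then
$(y,F(y)+\beta Z)$ is log-concave.
\end{lemma}
\begin{proof}
Up to a constant, the negative log-density at $(y,u)$ is
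\[
 \frac{|y|^2}2+\frac{|u-F(y)|}\beta
 =\max_{\varsigma=\pm1}
 \Bigl\{\frac{|y|^2}2-\frac{\varsigma F(y)}\beta+\frac{\varsigma u}\beta\Bigr\}.
\]
Both functions in the maximum are convex.
\end{proof}

Suppose $F$ is a sum of $M$ copies of one function on disjoint variables. Then
$\beta$ does not grow with $M$, while the standard deviation of $F$ grows as
$\sqrt M$. The added noise becomes negligible at polynomial cost in dimension.

\subsection{From probing problems to bandits}

\begin{definition}
A \emph{probing problem} is a centered log-concave vector
$(\theta,w)\in\R^d\times\R$ whose coordinates have variance at most one. A probing
policy pulls coordinates of $\theta$, with $N(0,1)$ noise, and outputs an estimate
$\hat w$.
\end{definition}

Fix integers $Q\ge1$ and $\gamma\ge2$, and a number $\rho>0$ with
$\rho^2\le\Var w$. Let $J$ be the least integer that is at least $d$, $\gamma Q$,
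$\gamma/\rho$ and a sufficiently large universal constant. Put
\[
 T=J^{10},\qquad \Lambda=\lceil30\log J\rceil,\qquad
 a=\frac{\gamma\Lambda Q}{\rho^2T},\qquad
 \mathcal Z=(\rho/\gamma)\mathbb Z\cap[-\Lambda,\Lambda].
\]
The associated bandit has \emph{probe arms} and \emph{target arms}, with rewards
\begin{equation}\label{eq:embedding}
 f_j=\theta_j-\Lambda\quad(j\le d),\qquad
 f_z=a(2zw-z^2)\quad(z\in\mathcal Z).
\end{equation}
Its prior is log-concave by (F1). Since $a\le\Lambda J^{-7}$, all prior variances
are at most one. Probes are informative and costly. Targets reward an accurate
guess of $w$ and reveal almost nothing.

\begin{lemma}[Embedding]\label{lem:embed}
The bandit \eqref{eq:embedding} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose an $r$-batch probing policy with at most $Q$ pulls has
$\E(\hat w-w)^2\le\rho^2/\gamma^6$. Then an $(r+1)$-batch policy has
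$\E\Reg_T\le5\Lambda Q$, and an $r$-batch policy with at most $Q$ pulls has
identification error at most $4/\gamma$.
\item Let $r\le\infty$. Suppose every $r$-batch probing policy with at most
$\gamma Q$ pulls has $\Pp(|\hat w-w|\le\rho)\le1/4$. Then every $r$-batch policy
has
\[
 \E\min\{\Reg_T,\gamma\Lambda Q\}\ge\gamma\Lambda Q/8,
\]
and every $r$-batch policy with at most $\gamma Q$ pulls has identification error
at least $1/2$.
\end{enumerate}
\end{lemma}
\pf{app:embed}

\section{Applications: hardness and depth of the Bellman recursion}
\label{sec:applications}

\subsection{Hardness begins at two batches}

Call a prior \emph{explicit} if it is given as a rational affine image of a
density proportional to $e^{-U}$, where $U$ is a convex piecewise-quadratic
function specified by a formula with rational coefficients. Horizons and budgets
are written in unary.

\begin{theorem}[Inapproximability of the Bellman value]\label{thm:hard}
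Assume that SAT has no bounded-error randomized quasi-polynomial-time algorithm.
Fix $\epsilon\in(0,1)$ and write $\kappa=2^{(\log n)^{1-\epsilon}}$. Consider
inputs consisting of an explicit log-concave prior with $\Var f_x\le1$ for all
$x$, a horizon $T$, a budget $Q\ge2n$, and a number $v\ge1$. No randomized
quasi-polynomial-time algorithm distinguishes the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A three-batch policy has $\E\Reg_T\le v$, and a two-batch policy with at
most $Q$ pulls has identification error at most $1/\kappa$.
\item Every policy has $\E\Reg_T>\kappa v$, and every policy with at most
$\kappa Q$ pulls has identification error at least $1/2$.
\end{enumerate}
Moreover, no quasi-polynomial-time policy satisfies $\E\Reg_T\le\kappa V_T$ for
all such priors and horizons.
\end{theorem}
\pf{app:hard}

The budget satisfies the condition of Corollary~\ref{cor:bai}, so the two results
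concern the same regime. That corollary also applies at every later state,
because posteriors remain log-concave. The difficulty therefore lies in valuing
the first batch through the choices it enables in the second.

\paragraph{The mechanism.}
We hide a linear measurement behind a mask formed from the rare large coordinates
of a long Gaussian vector. Two batches remove the mask: the first screens every
coordinate, and the second measures the few large ones precisely. The screening
dominates the cost. A policy that screens only half of the coordinates leaves a
mask that still hides the measurement. Adaptivity thus creates the threshold that
Lemma~\ref{lem:scaling} rules out for fixed designs. Each mask acts as a lock with
a fixed price, and choosing which locks to open is a sparse regression problem.

\subsection{A hierarchy of polynomial depth}

\begin{theorem}[Batch hierarchy]\label{thm:depth}
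There is a universal constant $C$ with the following property. For all integers
$\gamma\ge C$ and $2\le D\le\gamma$, there are a log-concave prior with
$\Var f_x\le1$, integers $T$ and $Q$ with $n,T,Q\le\gamma^C$, and $v\ge1$ such
that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A $(D+1)$-batch policy has $\E\Reg_T\le v$, while every $(D-1)$-batch policy
has $\E\Reg_T\ge\gamma v/40$.
\item A $D$-batch policy with at most $Q$ pulls has identification error at most
$4/\gamma$, while every $(D-1)$-batch policy with at most $\gamma Q$ pulls has
error at least $1/2$.
\end{enumerate}
\end{theorem}
\pf{app:depth}

Taking $D=\gamma$ shows that, for a universal $c>0$, policies with $(nT)^c$
batches can exceed the Bayes-optimal regret by a factor $(nT)^c$, whatever their
computational power.

\subsection{Resolved and open questions}

For log-concave priors, a fixed experiment has an information-risk sandwich for
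every index, without calibration or growth hypotheses. Under the assumption of
Theorem~\ref{thm:hard}, no efficiently computable quantity gives a sequential
counterpart with even polylogarithmic loss. The same theorem covers every
efficient relaxation of \eqref{eq:bellman}, including any rule that makes
polynomially many posterior draws and processes them in polynomial time.

Our results concern the Bayes recursion and do not establish hardness of minimax
regret. The positive results concern quadratic index loss and identification
error, and make no claim about one-batch simple regret. We have not optimized the
polynomial exponents, which are large. The best constant in
Theorem~\ref{thm:algorithm} is open. So is the approximability of $V_T$ when the
negative log-density of the prior has a bounded condition number.

\section{Conclusion}

Log-concavity forces the risk of a fixed design to be nearly convex in the
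allocation, and posterior sampling suffices to optimize it. A second batch can
create fixed costs of information, and further batches can follow a long chain of
addresses. A small Bellman state and efficient inference are therefore enough for
one-batch design but not for sequential planning.

\appendix

\section{Proofs for fixed allocations}

We use one Gaussian calculation repeatedly. Let $h$ be bounded and let
$G(f)=\E[h(O^N)\mid f]$, a smooth function on $\R^n$. Differentiating the Gaussian
density gives
\[
 \partial_xG=\sqrt{N_x}\,\E[h\xi_x\mid f],\qquad
 \partial_x\partial_yG=\sqrt{N_xN_y}\,\E[h(\xi_x\xi_y-\1\{x=y\})\mid f].
\]
Bessel's inequality for the Hermite polynomials of degrees one and two yields
\begin{equation}\label{eq:bessel}
 \sum_x\frac{|\partial_xG|^2}{N_x}\le\Var(h\mid f),\qquad
 \sum_{x,y}\frac{|\partial_x\partial_yG|^2}{N_xN_y}\le2\sup|h|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sandwich}}\label{app:sandwich}

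Take $h=\E[\chi\mid O^N]$ and the corresponding $G$. The bias--variance
decomposition and \eqref{eq:bessel} give
\begin{equation}\label{eq:cr}
 R_\chi(N)=\|\chi-G\|^2+\E\Var(h\mid f)
 \ge\|\chi-G\|^2+\sum_x\frac{\|\partial_xG\|^2}{N_x}\ge K_\chi(N).
\end{equation}
Conversely, for any $G$ with finite cost, the seminorm property and (F2) give
\[
 R_\chi(N)\le2\|\chi-G\|^2+2R_G(N)
 \le2\|\chi-G\|^2+2\sum_x\frac{\|\partial_xG\|^2}{N_x}.
\]
The objective defining $K_\chi$ is jointly convex in $(G,N)$, so its infimum over
$G$ is convex. Finally, for $b_x\ge0$, the infimum of $\sum_xb_x^2/N_x$ subject to
$\sum_xN_x=T$ is $(\sum_xb_x)^2/T$. \qed

\subsection{Proof of Lemma~\ref{lem:scaling}}\label{app:scaling}

Let $s>1$. Observing $O^{sN}$ is equivalent to observing $O^N$ and an experiment
$O'$ with allocation $(s-1)N$ and independent noise. Condition on $O^N$
throughout, and put $h=\E[G\mid O']$ and $H(f)=\E[h\mid f]$. By (F2) and
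\eqref{eq:bessel},
\[
 \Var H\le(s-1)\E\Var(h\mid f)=(s-1)(\Var h-\Var H).
\]
Thus $\Var H\le(1-1/s)\Var h$. Since $\Var h=\Cov(h,G)=\Cov(H,G)$, Cauchy--Schwarz
gives $\Var h\le(1-1/s)\Var G$. The expected variance remaining after $O'$ is
$\Var G-\Var h\ge s^{-1}\Var G$. Average over $O^N$. \qed

\subsection{Proof of Lemma~\ref{lem:support}}\label{app:support}

Write $O=O^{sN}$, and let $\langle\cdot,\cdot\rangle_\mu$ be the inner product of
$L^2(\mu)$. The geometric series in \eqref{eq:weights} gives $|G_0|\le1$ and
\[
 F_0:=\chi-G_0=s(I-P)G_0 .
\]
By the definition of $P$, every bounded $G$ satisfies
\begin{equation}\label{eq:dirichlet}
 \langle G,F_0\rangle_\mu=s\,\E\Cov(G,G_0\mid O).
\end{equation}
Put $E_0=\langle G_0,F_0\rangle_\mu=sR_{G_0}(sN)$. Since $\|G_0+F_0\|\le1$, we have
$E_0\le1/4$.

\emph{Two bounds at $N$.} The seminorm property and Lemma~\ref{lem:scaling} give
\begin{equation}\label{eq:atN1}
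 \tfrac12R_\chi(N)\le\|F_0\|^2+R_{G_0}(N)\le\|F_0\|^2+E_0 .
\end{equation}
By (F2) for linear functions, the conditional covariance matrix of
$(\sqrt{sN_x}f_x)_x$ given $O$ is at most the identity. Cauchy--Schwarz, applied to
each component of $G_0$, then gives
$\sum_xsN_x|\Cov(f_x,G_0\mid O)|^2\le\Var(G_0\mid O)$. Hence
\begin{equation}\label{eq:atN2}
 \langle g(N),N\rangle\le E_0 .
\end{equation}

\emph{A bound at $N'$.} Let $G$ be the function in \eqref{eq:cr} for the
allocation $N'$. Completing squares in that inequality gives
\begin{align}
 R_\chi(N')&\ge2\langle\chi-G,F_0\rangle_\mu-\|F_0\|^2
 +2\sum_x\E\langle\partial_xG,h_x\rangle-\langle g(N),N'\rangle\notag\\
 &=\|F_0\|^2+2E_0-\langle g(N),N'\rangle-2\Delta,\label{eq:atNp}
\end{align}
where $\Delta=\langle G,F_0\rangle_\mu-\sum_x\E\langle\partial_xG,h_x\rangle$.
Put $\tilde G=G-\sum_xf_x\E[\partial_xG\mid O]$. By \eqref{eq:dirichlet} and the
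definition of $h_x$, we have $\Delta=s\,\E\Cov(\tilde G,G_0\mid O)$. Two
applications of (F2), followed by \eqref{eq:bessel} for $N'$, give
\[
 \Var(\tilde G\mid O)\le\frac1{s\eta}\sum_x\Var(\partial_xG\mid O)
 \le\frac1{(s\eta)^2}\sum_{x,y}\E\bigl[|\partial_x\partial_yG|^2\mid O\bigr]
 \le\frac{2T^2}{(s\eta)^2}.
\]
Therefore
\[
 |\Delta|\le s\cdot\frac{\sqrt2\,T}{s\eta}\sqrt{\frac{E_0}s}\le\frac T{\eta\sqrt s}.
\]
Substitute this bound, \eqref{eq:atN1} and \eqref{eq:atN2} into \eqref{eq:atNp}.
\qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

Given $O^{sN}$, the vectors $s(f^1_x-f^2_x)\chi(\tilde f^1)$ and
$s(f^3_x-f^4_x)\chi(\tilde f^3)$ are independent with mean $h_x$. Thus
$\E\hat g=g(N)$. Posterior variances are at most $1/(s\eta)$, so
$\E|\hat g|^2\le L^2$ with $L=2\sqrt n\,s/\eta$.

The squared diameter of $\mathcal D$ is at most $2T^2$. Run $m$ iterations with
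$\alpha=\sqrt2\,T/(L\sqrt m)$. For $N'\in\mathcal D$, the iterates satisfy
\[
 |N^{j+1}-N'|^2\le|N^j-N'|^2-2\alpha\langle\hat g^j,N'-N^j\rangle
 +\alpha^2|\hat g^j|^2 .
\]
Taking expectations and summing,
\[
 \frac1m\sum_{j=1}^m\E\langle g(N^j),N'-N^j\rangle\le\frac{\sqrt2\,TL}{\sqrt m}.
\]
As $TL=16n^{3/2}s/\varepsilon$, the right side is at most $\varepsilon/8$ for some
$m$ polynomial in $n/\varepsilon$. The last term in Lemma~\ref{lem:support} has
magnitude $\varepsilon/8$. Hence
$\frac12\E R_\chi(\hat N)\le R_\chi(N')+\varepsilon/4$.

For any allocation $N^\circ$ with total $T$, take
$N'_x=(1-\varepsilon/8)N^\circ_x+\eta$. Then $N'\in\mathcal D$. Monotonicity,
Lemma~\ref{lem:scaling} and $R_\chi\le1$ give
$R_\chi(N')\le R_\chi(N^\circ)+\varepsilon/7$. This proves the risk bound. Each
iteration uses $O(s)$ draws in expectation and two evaluations of $\chi$. \qed

\section{Proofs for sequential policies}

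\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Write $\eta=\rho/\gamma\ge1/J$ for the grid spacing and $\Theta=\max_j|\theta_j|$.
Let $\mathcal G=\{\Theta\le\Lambda/2,\ |w|\le\Lambda/2\}$. By (F3), each of
\[
 \Pp(\mathcal G^c),\qquad\E(\Theta-\Lambda/2)_+,\qquad\E(|w|-\Lambda/2)_+^2
\]
is at most $J^{-13}$. We have $f_z=aw^2-a(z-w)^2$, so
$f_{A^\star}\le aw^2+(\Theta-\Lambda)_+$. The target $z=0$ has reward zero. On
$\mathcal G$, every probe therefore has regret at least $\Lambda/2$, and the best
arm is the grid point nearest to $w$.

\emph{Part (a).} Run the probing policy, and let $\hat z$ be the grid point
nearest to $\hat w$. The expected regret of the probes is at most
$Q(\E f_{A^\star}+\Lambda+\E\Theta)\le2\Lambda Q$. Also
\[
 |\hat z-w|\le\dist(w,\mathcal Z)+2|\hat w-w|
 \le\eta+(|w|-\Lambda/2)_++2|\hat w-w|,
\]
so $\E(\hat z-w)^2\le4\eta^2$. Playing $\hat z$ in all remaining rounds adds at
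most $T(4a\eta^2+J^{-13})\le4\Lambda Q/\gamma+1$. The total is at most
$5\Lambda Q$.

For identification, name $\hat z$. On $\mathcal G$, an error requires that
$|\hat w-w|>\eta/\gamma$, or that $w$ lie within $\eta/\gamma$ of a midpoint of
the grid. The first event has probability at most $\gamma^{-2}$. The density $q$
of $w$ is unimodal and at most $1/\rho$, so
$\sum_{j\in\mathbb Z}q(u+j\eta)\le1/\eta+1/\rho$ for every $u$. The second event
thus has probability at most $2/\gamma+2/\gamma^2$. The error is at most
$2/\gamma+3/\gamma^2+J^{-13}\le4/\gamma$.

\emph{Part (b).} Fix an $r$-batch bandit policy. Modify its experiment by
answering each pull of target $z$ with $-az^2$ plus noise. Given $(\theta,w)$, the
relative entropy between the two transcript laws is at most $2Ta^2\Lambda^2w^2$.
By Pinsker's inequality, the joint law of $(\theta,w)$ and the transcript changes
in total variation by at most $a\Lambda\sqrt T\le\Lambda^2J^{-2}\le1/8$.

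A probing policy can run the modified experiment, stopping before any batch that
would bring the number of probes above $\gamma Q$. Let it output the target played
at an independent uniform time $\tau\le T$, if there is one. In the original
experiment, let $\mathcal A$ be the event that more than $\gamma Q$ probes are
pulled. Let $\mathcal B$ be the event that $X_\tau$ is not a target within $\rho$
of $w$. The hypothesis gives $\Pp(\mathcal A^c\cap\mathcal B^c)\le3/8$, so
\[
 \Pp(\mathcal A\cap\mathcal G)+\Pp(\mathcal B\cap\mathcal G)\ge1/2 .
\]
On $\mathcal A\cap\mathcal G$, the regret is at least $\gamma\Lambda Q/2$. On
$\mathcal G$, every pull other than a target within $\rho$ of $w$ has regret at
least
\[
 \min\{\Lambda/2,\ a(\rho^2-\eta^2)\}\ge a\rho^2/2=\gamma\Lambda Q/(2T).
\]
Hence $\E\min\{\Reg_T,\gamma\Lambda Q\}$ is at least $\gamma\Lambda Q/2$ times each
of the two probabilities. One of them is at least $1/4$.

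For identification, apply the same modification and output the named arm if it is
a target. On $\mathcal G$, a correct answer is a target within $\rho$ of $w$. The
success probability is at most $3/8+J^{-13}\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following consequence of \citet[Proposition~6]{FKT15}. Under the stated
assumption on SAT, for every $\delta\in(0,1)$ there is a polynomial $m(p)$ for
which no randomized quasi-polynomial-time algorithm distinguishes the two cases
below. The input is $B\in\{0,1\}^{m\times p}$ and an integer $1\le k\le p$, and
$\sigma=2^{(\log p)^{1-\delta}}$.
\begin{description}
\item[Yes.] Some set of at most $k$ columns of $B$ sums to the all-ones vector
$\1$.
\item[No.] The span of any fewer than $k\sigma$ columns is at Euclidean distance
at least one from $\1$.
\end{description}
Take $\delta=\epsilon/2$, and let $p$ be sufficiently large.

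\subsubsection{Construction}

Put $A=40p^4$, $S=100pmA$ and $t=\lceil10\sqrt{\log S}\rceil$. Let $M$ be an even
perfect square between $S^3e^{t^2/2}$ and $2S^3e^{t^2/2}$. Then
$S^{53}\le M\le S^{53+o(1)}$ and $e^t=S^{o(1)}$. Define the odd function
\[
 \psi(y)=\tfrac12\sgn(y)(|y|-t)_+^2 ,
\]
whose derivative $(|y|-t)_+$ is $1$-Lipschitz.

Let $\omega\sim N(0,I_m)$. For $i\le p$ and $j\le M$, let $y_{ij}$ be standard
Gaussian and $Z_i$ standard Laplace, all independent. With $B_i$ the $i$th column,
set
\[
 \varphi_i=A\langle B_i,\omega\rangle,\qquad
 F_i=\sum_{j=1}^M\psi(y_{ij}),\qquad
 u_i=\varphi_i+F_i+Z_i,\qquad
 w=\frac{\langle\1,\omega\rangle}m .
\]
The probes are the variables $y_{ij}/p$ and $u_i/(p\sqrt M)$. We call the probes
with first index $i$ \emph{lock} $i$. All these variables are centered with
variance at most one. By Lemma~\ref{lem:lift} and (F1), they form a probing
problem. Up to a constant, the negative log-density of $(\omega,y,u)$ is the convex
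function
\[
 U=\frac{|\omega|^2+|y|^2}2
 +\sum_i\Bigl|u_i-A\langle B_i,\omega\rangle-\sum_j\psi(y_{ij})\Bigr|.
\]

\subsubsection{Opening a lock}

\begin{lemma}\label{lem:open}
Two batches with at most $10p^2M$ pulls in lock $i$ give an estimate with
$\E(\hat\varphi_i-\varphi_i)^2\le16$.
\end{lemma}
\begin{proof}
Drop the index $i$. In the first batch, use $p^2M$ pulls to obtain
$\hat u=u+N(0,1)$. Use $8p^2$ pulls for each $j$ to obtain
$\tilde y_j=y_j+N(0,1/8)$, and flag $j$ if $|\tilde y_j|>t/2$. If more than
$M/S^4$ coordinates are flagged, set $\hat F=0$. Otherwise pull each flagged
coordinate $p^2S^4$ more times. This gives $y_j+\zeta_j$ with
$\zeta_j\sim N(0,S^{-4})$, and we set
$\hat F=\sum_{j\text{ flagged}}\psi(y_j+\zeta_j)$. Output
$\hat\varphi=\hat u-\hat F$.

The errors $e_j=\1\{j\text{ flagged}\}\psi(y_j+\zeta_j)-\psi(y_j)$ are independent.
They are centered because $\psi$ is odd, and
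\[
 |e_j|\le|\psi(y_j)|\,\1\{|\tilde y_j-y_j|\ge t/2\}
 +|\zeta_j|\,(|y_j|+|\zeta_j|-t)_+ .
\]
The first term has second moment at most $2e^{-t^2}$. Splitting on whether
$|\zeta_j|\le1$, the second has second moment
$O(S^{-4}e^{-(t-1)^2/2}+e^{-S^4/4})$. Thus
$\E(\sum_je_j)^2=M\,\E e_1^2\le S^{-1+o(1)}$.

A coordinate is flagged with probability at most $2e^{-t^2/9}\le2S^{-11}$. By a
Chernoff bound, more than $M/S^4$ flags occur with probability at most
$2^{-M/S^4}$. Since $\E F^4=O(M^2)$, this event contributes $o(1)$ to the mean
squared error. Hence $\E(\hat F-F)^2\le1$, and the root mean squared error of
$\hat\varphi$ is at most $1+1+\sqrt2\le4$.
\end{proof}

\subsubsection{Every useful lock must be paid for}

Put $\lambda^2=2\log(200pM)=O(\log p)$.

\begin{lemma}\label{lem:simulate}
For every probing policy with at most $Q'$ pulls, there is a randomized procedure
that accesses $\omega$ only through at most $96\lambda^2Q'/(p^2M)$ adaptive exact
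queries to $\varphi_1,\ldots,\varphi_p$, and that reproduces the law of
$(\omega,\hat w)$ within total variation $3/100$.
\end{lemma}
\begin{proof}
\emph{Step 1: light sampling rarely reveals anything.}
Let $K=\lfloor p^2/(16\lambda^2)\rfloor$. The first $K$ pulls of $y_{ij}/p$ have a
sufficient statistic with law $N(y_{ij}\sqrt K/p,1)$. If $|y_{ij}|\le\lambda$, its
mean lies in $[-1/4,1/4]$. Its density then dominates the minimum of the
$N(\pm1/4,1)$ densities, which has mass greater than $3/4$. For these values of
$y_{ij}$, the law of the $K$ pulls can therefore be written as
$\frac34\nu+\frac14\nu_{y_{ij}}$, where $\nu$ does not depend on $y_{ij}$.

Mark each coordinate independently with probability $1/4$. Generate its first $K$
pulls from $\nu_{y_{ij}}$ if it is marked and from $\nu$ otherwise, taking
$\nu_y=\nu$ for $|y|>\lambda$. This changes the experiment only if some
$|y_{ij}|>\lambda$, which has probability at most $1/100$.

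Say that a marked coordinate is \emph{read} at the start, and that an unmarked
coordinate is read at its $(K+1)$st pull. The transcript can now be generated from
the marks, the exact values of all $u_i$, the values of the coordinates read so
far, and independent randomness. Abandon the simulation if some lock has more than
$M/3$ marks. By Chebyshev's inequality, this has probability at most
$27p/M\le1/100$.

\emph{Step 2: the order of reading is immaterial.}
The variable $u_i$ is symmetric in $y_{i1},\ldots,y_{iM}$. Given $\omega$ and
everything revealed so far, the unread coordinates of lock $i$ are therefore
exchangeable. Without changing the joint law of $\omega$ and the transcript, we may
let the $j$th read in lock $i$ return $y_{ij}$.

\emph{Step 3: the second half hides $\varphi_i$.} Write
\[
 v_i=u_i-\sum_{j\le M/2}\psi(y_{ij})=\varphi_i+W_i,\qquad
 W_i=\sum_{j>M/2}\psi(y_{ij})+Z_i .
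\]
By Lemma~\ref{lem:lift} and (F1), $W_i$ is log-concave. Moreover,
\[
 \Var W_i\ge\frac M8\,\Pp(|y_{i1}|>t+1)\ge S^{3-o(1)}\ge S^2 .
\]
Shifting a unimodal density by $b$ changes it in total variation by at most $|b|$
times its supremum. By (F3), this is at most $|b|/S$ for $W_i$.

Generate the experiment in the following order. Draw $\omega$ and the first half of
each lock. Draw each $v_i$ from the law of $\varphi_i+W_i$. Then draw the second
half of lock $i$ from its conditional law given $W_i=v_i-\varphi_i$. This
conditional law is defined everywhere, since the Laplace density is positive. Now
alter one step, by drawing $v_i$ from the law of $W_i$, independently of $\omega$.
The total variation cost is at most
\[
 \sum_i\E|\varphi_i|/S\le pA\sqrt m/S\le1/100 .
\]

In the altered experiment, $u_i$ and the first half of lock $i$ are generated
without $\omega$. The procedure queries $\varphi_i$, and generates the second half,
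only when read number $M/2+1$ occurs in that lock. By then more than $M/6$ unmarked
coordinates of the lock have each been pulled at least
$K+1\ge p^2/(16\lambda^2)$ times. This gives the bound on the number of queries.
\end{proof}

\subsubsection{Completing the reduction}

Apply Lemma~\ref{lem:embed} with
\[
 Q=10kp^2M,\qquad\rho=\frac1{10m},\qquad
 \gamma=\Bigl\lfloor\frac\sigma{1000\lambda^2}\Bigr\rfloor,\qquad v=5\Lambda Q .
\]
Here $2\le\gamma\le p$ and $\Var w=1/m\ge\rho^2$. The prior is explicit, and $n$,
$T$ and the description length are polynomial in $p$. Since
$n\le p(M+1)+2\Lambda\gamma/\rho+1$, we have $Q\ge2n$. Since $\delta<\epsilon$, we
have $\gamma\ge100\kappa$ for large $p$.

In the Yes case, open in parallel the at most $k$ locks whose columns sum to $\1$.
Output the sum of their estimates divided by $Am$. By Lemma~\ref{lem:open}, the
root mean squared error is at most $4k/(Am)\le\rho/p^3\le\rho/\gamma^3$.
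Lemma~\ref{lem:embed}(a) gives case (i).

In the No case, take any probing policy with at most $\gamma Q$ pulls. The
procedure of Lemma~\ref{lem:simulate} makes at most $960\lambda^2\gamma k<k\sigma$
queries. Conditional on its random seed and the answers, $\omega$ is Gaussian, with
covariance the projection onto the orthogonal complement of the queried columns.
Thus $w$ is conditionally Gaussian with standard deviation at least $1/m$. The
policy therefore has
\[
 \Pp(|\hat w-w|\le\rho)\le\rho m+3/100\le1/4 .
\]
Lemma~\ref{lem:embed}(b), with $r=\infty$, gives case (ii).

Finally, suppose an efficient policy had $\E\Reg_T\le\kappa V_T$. Its value of
$\E\min\{\Reg_T,\gamma\Lambda Q\}$ would be at most $\gamma\Lambda Q/20$ in the Yes
case and at least $\gamma\Lambda Q/8$ in the No case. The prior can be sampled
directly from its definition. A constant number of simulated runs would thus
distinguish the cases. \qed

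\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

All asymptotics are as $\gamma\to\infty$, uniformly in $D\le\gamma$. Put
\[
 b=\lceil30\log_2\gamma\rceil,\qquad L=Db,\qquad
 \alpha=\gamma^{-8},\qquad M=\gamma^{41},\qquad\rho=1/20 .
\]

\paragraph{Construction.}
A \emph{chain} has a node $(\ell,j)$ for each layer $\ell\le D$ and address
$j\in\{\pm1\}^b$. Each node holds an independent vector
$y_{\ell,j}\sim N(0,I_b)$. The \emph{path} of the chain is defined by
\[
 j_1=(1,\ldots,1),\qquad j_{\ell+1}=\sgn(y_{\ell,j_\ell}).
\]
The $L$ coordinates held by the nodes $(\ell,j_\ell)$ are its \emph{path
coordinates}. They are independent standard Gaussians.

Fix an even $C^2$ function $c:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals one
outside $(-2,2)$. Let $\Phi$ be the first entry of $j_{D+1}$, multiplied by the
product of $c(y/\alpha)$ over all path coordinates $y$.

The function $\Phi$ is $C^2$. Indeed, if every path coordinate has modulus at least
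$\alpha$, the path is locally constant and $\Phi$ is locally a signed product of
$L$ factors. Otherwise, consider the first layer with a path coordinate of smaller
modulus. The path up to that layer is locally constant, so $\Phi$ vanishes in a
neighborhood. At every point the Hessian is supported on an $L\times L$ block with
entries $O(\alpha^{-2})$. Its operator norm is at most some
$\beta=O(L\alpha^{-2})=O(\gamma^{17}\log\gamma)$.

Take $M$ independent chains, let $\theta$ list all their coordinates, and put
\[
 w=\frac{\Phi_1+\cdots+\Phi_M+\beta Z}{2\sqrt M}
\]
with $Z$ independent standard Laplace. The Hessian of the sum is block diagonal, so
$(\theta,w)$ is log-concave by Lemma~\ref{lem:lift}. By symmetry $\E w=0$. Also
$\Pp(|\Phi|\ne1)\le2L\alpha=o(1)$ and $\beta^2/M=o(1)$. Thus $\Var w\to1/4$, and
$(\theta,w)$ is a probing problem.

\paragraph{A policy with $D$ batches.}
Follow all chains in parallel. In batch $\ell$, pull each coordinate of the current
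node $\alpha^{-3}$ times, and use the signs of the sample means as the next
address. Let $\hat\Phi_i$ be the first entry of the final address in chain $i$, and
output $\hat w=\sum_i\hat\Phi_i/(2\sqrt M)$. This uses $Q=ML\alpha^{-3}$ pulls.

Generate the noise for every coordinate in advance. We have $\hat\Phi_i=\Phi_i$
unless some path coordinate has modulus at most $2\alpha$ or has a sample mean with
error greater than $\alpha$. The probability of this exception is at most
$2L\alpha+2Le^{-1/(2\alpha)}\le3L\alpha$. The errors $\hat\Phi_i-\Phi_i$ are
independent and bounded by two. They are centered, as one sees by negating all
coordinates and noises in layer $D$. Hence
\[
 \E(\hat w-w)^2\le3L\alpha+\frac{\beta^2}{2M}
 =O(\gamma^{-7}\log^2\gamma)\le\rho^2/\gamma^6 .
\]

\paragraph{Policies with $D-1$ batches.}
Fix such a probing policy with at most $\gamma Q$ pulls. A node is \emph{touched}
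when one of its coordinates is pulled. Let $\mathcal F_r$ be generated by the
policy's seed, all observation noises, all nodes in layers $1,\ldots,r$, and all
nodes touched in the first $r$ batches. Batch $r$ is $\mathcal F_{r-1}$-measurable.
Given $\mathcal F_r$, the remaining nodes are independent standard Gaussian
vectors.

For $r\le D-1$, say that a chain is \emph{ahead at $r$} if its node
$(r+1,j_{r+1})$ is touched in the first $r$ batches. This event is
$\mathcal F_r$-measurable, and no chain is ahead at $0$. If a chain is not ahead at
$r-1$, then $j_{r+1}$ is uniform given $\mathcal F_{r-1}$. Its conditional
probability of being ahead at $r$ is then $2^{-b}$ times the number of its
layer-$(r+1)$ nodes touched in the first $r$ batches. Sum over $r$ and over chains.
The expected number of chains that are ever ahead is at most
\[
 2^{-b}\gamma Q\le Mb\gamma^{-4}=o(M).
\]

Call a chain \emph{fresh} if it is not ahead at $D-1$ and its path coordinates in
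the first $D-1$ layers all have modulus at least $2\alpha$. With probability
$1-o(1)$, at least $M/2$ chains are fresh. Condition on $\mathcal F_{D-1}$, on $Z$,
and on the other chains. This fixes $\hat w$. The values $\Phi_i$ of the fresh
chains remain independent and identically distributed. They are symmetric, bounded
by one, and have variance at least $1/2$.

The event $|\hat w-w|\le\rho$ requires their sum, whose variance is at least $M/4$,
to lie in a fixed interval of length $4\rho\sqrt M$. By the Berry--Esseen theorem,
\[
 \Pp(|\hat w-w|\le\rho)\le\frac{8\rho}{\sqrt{2\pi}}+o(1)\le\frac14 .
\]
Apply Lemma~\ref{lem:embed}(a) with $r=D$ and Lemma~\ref{lem:embed}(b) with
$r=D-1$, and put $v=5\Lambda Q$. The dimension $d=ML2^b$ and the budget $Q$ are
polynomial in $\gamma$, and so are $n$ and $T$. \qed

\section*{Statement on mathematical provenance}

\paragraph{Fixed allocations.}
The distinction between state and index, and the sandwich question, are from
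\citet{Xu26}. The lower inequality in Theorem~\ref{thm:sandwich} is the
optimal-bias bound of \citet{YW71} and \citet{BE09}, a relative of the van Trees
inequality \citep{GL95}. The formula for $\mathsf K_\chi$ is a nonlinear analogue
of that of \citet{Elf52}. Lemma~\ref{lem:scaling} is a variance estimate familiar
from stochastic localization \citep{Eld13} and the proximal sampler
\citep{CCSW22}. \citet{KL22} use related comparisons between Gaussian channels and
Dirichlet forms. The kernel $P$ is the sampler of \citet{LST21}. The factor-two
converse, the supporting inequality and the resulting design algorithm are, to our
knowledge, new.

\paragraph{Sequential policies.}
The starting hardness result is due to \citet{FKT15}. Screening before refinement
is the idea of distilled sensing \citep{HCN11}, and pointer chasing is the standard
source of round hierarchies \citep{NW93}. Making a smooth function convex by adding
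a quadratic is classical. The contributions here are its use with Laplace noise in
Lemma~\ref{lem:lift}, the locks, and the two lower bounds for log-concave priors.

\end{document}
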